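# The Span of Control in the Multi-Agent Off-Switch Game

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the multi-agent off-switch game, any number of individually corrigible agents remain corrigible under a softmax overseer if their utilities add exactly. We ask how many agents one overseer can keep corrigible when utilities *almost* add, meaning that each action's marginal contribution is always within $\varepsilon$ of its isolated utility. Fix the overseer's noise level and a strictly corrigible belief that each agent holds about its own action, and leave beliefs about other actions arbitrary. As $\varepsilon\to0$, the answer is $(1+o(1))\,C/\varepsilon^2$, and we determine $C$ exactly. In smaller groups, waiting for the overseer is strictly dominant. In larger groups, at least this many agents wait in every pure equilibrium, and for every larger size there is a game in whose unique equilibrium only this many do. Equilibria with only $O(1/\varepsilon^2)$ waiting agents occur even under a shared i.i.d. Gaussian belief with positive mean. In contrast, sufficiently weak interactions of bounded order preserve strict corrigibility in groups of every size.

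## KEYWORDS

Corrigibility, Off-switch game, Span of control, Multi-agent systems, Stein's method

## 1 INTRODUCTION

An AI agent is *corrigible* if it lets a human decide whether it should proceed [13]. The off-switch game [10] explains why an agent might want this: the human knows something about the value of the action that the agent does not. Agrawal, Ebadian and Hammond [1] place several such agents under one boundedly rational human. They prove that corrigibility composes, for any number of agents, when utilities are additive. They also give two-agent examples in which it fails, and suggest approximate additivity as a design goal.

Suppose that a designer meets this goal, so that no combination of other actions changes the value of any action by more than $\varepsilon$. If $\varepsilon$ is small, a strictly corrigible agent still prefers to wait, whichever of the others act and whichever switch off. It is tempting to conclude that the designer can now deploy as many agents as they like.

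This conclusion is false, because the other agents can also *wait*. An agent that bypasses the human slightly changes how the human rules on all pending requests, and this influence becomes more valuable as requests accumulate. The overseer therefore has a finite *span of control*, even though the model contains no fatigue and no cost of attention. In this paper we compute it.

### 1.1 Related Work

The closest work is [1], whose model we use. Its positive result for $n$ agents requires exact additivity. Its marginal contribution principle describes one agent's best response when a second agent acts, and does not cover the response to waiting agents. Dable-Heath et al. [4] study corrigibility in two-agent Bayesian games, and Garber et al. [8] study a single agent with private information. We know of no earlier bound relating group size to the amount of non-additivity that corrigibility can withstand.

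Span of control is a notion from management theory, where Graicunas [9] attributed it to the number of relationships that a supervisor must follow. Turan [15] recently modelled a capacity limit on AI oversight caused by reviewer fatigue. The limit found here comes from the agents' incentives. It is related to the known fact that the softmax-weighted average can amplify small changes in its inputs [2].

Our main bound uses Stein's method [14] with single-coordinate resampling, as developed for spin systems by Bresler and Nagaraj [3] and Reinert and Ross [12]. One step is a third-moment inequality of the kind studied by Ellis et al. [6]. Our result on bounded-order interactions combines Dobrushin's comparison argument [5] with a use of Markov's polynomial inequality that follows Filmus et al. [7].

### 1.2 Our Contributions

Sections 2 and 3 reduce an agent's decision to a comparison between its *tolerance*, a single-agent quantity, and the *spillover* of its action. Section 4 describes a quorum bonus that turns out to produce the largest possible spillover.

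Section 5 contains three main results.

- Theorem 1 gives the span of control with its exact leading constant as $\varepsilon\to0$, for a fixed self-belief and arbitrary beliefs about others. Proposition 1 gives a non-asymptotic guarantee of the same order.
- Theorem 2 shows that equilibria with only $O(1/\varepsilon^2)$ waiting agents do not require any disagreement between agents.
- Theorem 3 shows that there is no limit on group size if interactions involve at most $d$ agents at a time and $d^2\varepsilon$ is small.

## 2 THE TOLERANCE OF A SINGLE AGENT

An agent holds a belief $B$, with finite mean, about the utility $u$ of its action. It can `act` and obtain $u$, switch `off` and obtain $0$, or `wait`. If it waits, the human approves the action with probability
$$\pi(u)=\frac{1}{1+e^{-u/\beta}},$$
where $\beta>0$ measures irrationality. The advantage of waiting over the better alternative is
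$$\Delta(B)=\min\big\{\mathbb E[\pi(u)u],\ -\mathbb E[(1-\pi(u))u]\big\},$$
and the agent is *strictly corrigible* if $\Delta(B)>0$.

**Definition 1 (Tolerance).** *Let*
$$\kappa_{\rm off}=\frac{\mathbb E[\pi(u)u]}{\mathbb E[\pi(u)]},\qquad \kappa_{\rm act}=-\frac{\mathbb E[(1-\pi(u))u]}{\mathbb E[1-\pi(u)]}.$$
*The **tolerance** of $B$ is $\kappa(B)=\min\{\kappa_{\rm off},\kappa_{\rm act}\}$.*

These are the expected benefit of an approved action and the expected harm of a rejected one. The tolerance is positive exactly when the agent is strictly corrigible. For $B=\mathcal N(\mu,\sigma^2)$, this means $|\mu|<\sigma^2/(2\beta)$ [1, Theorem 1].

## 3 THE ALMOST ADDITIVE OFF-SWITCH GAME

**Model Setup.** There are $n$ agents, whose actions have isolated utilities $u=(u_1,\dots,u_n)$. If the actions in $S\subseteq[n]$ are executed, everyone receives
$$f_S(u)=\sum_{j\in S}u_j+g_S(u),$$
where $g_S$ is a measurable function of $(u_j)_{j\in S}$ that vanishes when $|S|\le1$. Agent $i$ has a belief about $u$ with finite means, and $\mathbb E_i$ denotes expectation under it. The marginal of this belief on $u_i$ is the agent's *self-belief* $B_i$.

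The agents choose simultaneously. If those in $A$ act and those in $W$ wait, the human selects $S$ with $A\subseteq S\subseteq A\cup W$ with probability proportional to $e^{f_S(u)/\beta}$. For $n=2$ this gives Table 1 of [1]. If `wait` is strictly dominant for everyone, the group is corrigible in the sense of [1, Definition 2]. If some agent strictly prefers not to wait in some pure Nash equilibrium, the group is incorrigible.

**Definition 2 (Almost Additive Utilities).** *The game is **$\varepsilon$-additive** if, for all $u$, $S$ and $i\notin S$,*
$$|f_{S\cup\{i\}}(u)-f_S(u)-u_i|\le\varepsilon .$$

**Normalization.** Dividing all utilities by $\beta$ reduces to the case $\beta=1$. We assume $\beta=1$ in all lemmas and proofs. Then $\pi'(z)=\pi(z)(1-\pi(z))=1/(2+2\cosh z)$. Hence $|z|\pi'(z)\le\frac14$, $z^2\pi'(z)\le\frac12$, and $|z|^k\pi'(z)$ is bounded for each $k\ge0$. Since $|(\log\pi')'|\le1$, for $|\delta|\le\varepsilon$ we have
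$$e^{-\varepsilon}\le\frac{\pi'(z+\delta)}{\pi'(z)}\le e^{\varepsilon},\qquad |\pi(z+\delta)-\pi(z)|\le(e^\varepsilon-1)\pi'(z).\tag{1}$$

**The View of One Agent.** Fix $u$ and an agent $i$. From now on, $A$ and $W$ are the sets of *other* agents that act and wait, and $m=|W|$. Identify $x\in\{0,1\}^W$ with a subset of $W$, and put
$$g(x)=g_{A\cup x}(u),\qquad h(x)=g_{A\cup x\cup\{i\}}(u)-g(x).$$
In an $\varepsilon$-additive game $|h|\le\varepsilon$, and changing one coordinate of $x$ changes $g$ by at most $\varepsilon$.

Write $p_j=\pi(u_j)$ and $v_j=\pi'(u_j)$. Let $P$ be the law of independent $x_j\sim\text{Bernoulli}(p_j)$. The human's ruling on $W$ has law $\nu\propto e^gP$ if $i$ switches off, and law $\nu^+\propto e^{g+h}P$ if $i$ acts. Finally, let
$$X=\sum_{j\in W}u_j(x_j-p_j).$$
The **spillover** of $i$'s action is its effect on the expected payoff beyond its own utility:
$$R=\mathbb E_{\nu^+}[X+g+h]-\mathbb E_\nu[X+g].\tag{2}$$

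Let $\Delta_{\rm off}$ and $\Delta_{\rm act}$ denote the expected advantage to $i$ of `wait` over `off` and over `act`, given $A$ and $W$.

**Lemma 1 (Spillover Principle).** *Let $p=\pi(u_i+\log\mathbb E_\nu e^h)$. Then*
$$\Delta_{\rm off}=\mathbb E_i[p\,(u_i+R)],\qquad \Delta_{\rm act}=-\mathbb E_i[(1-p)(u_i+R)].$$
*In an $\varepsilon$-additive game, both are at least $\Delta(B_i)-\sup_u|R|-(e^\varepsilon-1)/4$.*

*Proof.* If $i$ waits, summing the softmax weights shows that it is approved with probability $p$. Conditional on approval, the outcome has the same law as if $i$ had acted. Conditional on rejection, it has the same law as if $i$ had switched off. The two conditional payoffs differ by $u_i+R$, which gives the identities. By (1), $|u_i|\,|p-\pi(u_i)|\le(e^\varepsilon-1)/4$, which gives the bound. □

In particular, whenever $R$ is uniformly bounded, (1) gives
$$\Delta_{\rm off}=\mathbb E_i[\pi(u_i)(u_i+R)]+O(\varepsilon),\qquad \Delta_{\rm act}=-\mathbb E_i[(1-\pi(u_i))(u_i+R)]+O(\varepsilon).\tag{3}$$

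## 4 EXAMPLE: A QUORUM BONUS

Suppose that each agent can launch one project on a shared platform. The second through $k$th projects each incur a surcharge of $\varepsilon$, and each project beyond the $k$th earns a rebate of $\varepsilon$. Only projects with utility above a cutoff $L$ are counted.

Formally, for an integer $k\ge1$ and $L\in[-\infty,\infty)$, let $\ell(S)=|\{j\in S:u_j>L\}|$. The **quorum game** has
$$g_S(u)=\begin{cases}\varepsilon\big(|\ell(S)-k|-(k-1)\big)&\text{if }\ell(S)\ge1,\\ 0&\text{if }\ell(S)=0.\end{cases}$$
This game is $\varepsilon$-additive.

Here is the intuition, which Lemma 6 makes precise. Suppose that $m$ good projects await a ruling and that $k$ is the typical number approved. The number actually approved fluctuates on the scale $\sqrt m$. One further project earns $\varepsilon$ if the quorum is met and loses $\varepsilon$ otherwise. Launching it therefore raises the probability that the human meets the quorum by an amount of order $\varepsilon$. Rulings that meet the quorum contain on the order of $\sqrt m$ more good projects than rulings that miss it. The spillover is thus of order $\varepsilon\sqrt m$, and it rivals the agent's tolerance when $m$ is of order $1/\varepsilon^2$.

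## 5 MAIN RESULTS: HOW MANY AGENTS WILL WAIT?

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define
$$\psi(t)=t+\frac{\varphi(t)}{\Phi(t)},\qquad \Psi(\lambda)=\max_{a>0}\ a\,t_a\,\psi(t_a),\quad\text{where } t_a=\frac{\lambda}{2\cosh(a/2)}.$$
The value $\psi(t)$ is the mean of $\mathcal N(t,1)$ conditioned to be positive, so $\psi$ is positive and increasing. The expression being maximized is continuous and strictly increasing in $\lambda\ge0$. It tends to $0$ as $a\to0$ or $a\to\infty$, locally uniformly in $\lambda$. Hence the maximum is attained, and $\Psi$ is a continuous increasing bijection of $[0,\infty)$.

**Theorem 1 (Span of Control).** *Fix $\beta>0$ and a belief $B$ with tolerance $\kappa>0$, and let*
$$N=\left(\frac{\beta\,\Psi^{-1}(\kappa/\beta)}{\varepsilon}\right)^{2}.$$
*For each $\eta\in(0,1)$ there is $\varepsilon_0=\varepsilon_0(B,\beta,\eta)>0$ such that the following hold for $0<\varepsilon<\varepsilon_0$.*

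1. *In every $\varepsilon$-additive game whose self-beliefs all equal $B$, an agent strictly prefers to wait whenever at most $(1-\eta)N$ others wait. Hence `wait` is strictly dominant if $n\le(1-\eta)N$, and at least $\min\{n,(1-\eta)N\}$ agents wait in every pure Nash equilibrium.*
2. *For every $n>(1+\eta)N$, some such game has a unique Nash equilibrium, which is pure and in which at most $(1+\eta)N$ agents wait. The rest all act if $\kappa=\kappa_{\rm act}$, and all switch off otherwise. Beliefs about other agents' actions can be taken to be independent Gaussians.*

For example, $B=\mathcal N(0,1)$ and $\beta=1$ give $\kappa\approx0.41$ and $N\approx0.5/\varepsilon^2$.

More generally, for $t\ge0$ we have $\max\{\psi(0),t\}\le\psi(t)\le\psi(0)+t$, and therefore
$$\max\{c_1\lambda,c_2\lambda^2\}\le\Psi(\lambda)\le c_1\lambda+c_2\lambda^2,\tag{4}$$
where
$$c_1=\psi(0)\max_{a>0}\frac{a}{2\cosh(a/2)}\approx0.529,\qquad c_2=\max_{a>0}\frac{a}{4\cosh^2(a/2)}\approx0.224.$$
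Thus $N\approx3.58\,\kappa^2/\varepsilon^2$ when $\kappa\ll\beta$, and $N\approx4.47\,\kappa\beta/\varepsilon^2$ when $\kappa\gg\beta$. One consequence is that making the overseer more rational can lower the leading constant.

**Corollary 1.** *For $B=\mathcal N(0,\sigma^2)$, the constant $\varepsilon^2N$ is positive for every $\beta$ and tends to $0$ both as $\beta\to\infty$ and as $\beta\to0$.*

*Proof.* Here $0<\kappa=\mathbb E[u\tanh(u/2\beta)]\le\min\{\sigma,\sigma^2/(2\beta)\}$. By (4), $\varepsilon^2N\le\min\{\kappa^2/c_1^2,\ \kappa\beta/c_2\}$. □

### 5.1 Small Groups: When Corrigibility Composes

We bound the spillover separately for each $u$, so beliefs about other agents play no part. Throughout this subsection the game is $\varepsilon$-additive with $\varepsilon\le1/10$. We write $\langle\cdot\rangle$ and $\operatorname{Cov}$ for expectation and covariance under $\nu$, and set
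$$\operatorname{MAD}(Y)=\big\langle|Y-\langle Y\rangle|\big\rangle,\qquad s^2=\sum_{j\in W}u_j^2v_j\le\frac m2,\qquad T=\sum_{j\in W}|u_j|v_j\le\frac m4 .$$

The law of $X$ under $\nu$ need not be close to a Gaussian. It does, however, satisfy a one-sided version of Stein's identity. Let $q_j=\nu(x_j=1\mid x_{-j})$.

**Lemma 2 (Stein Inequality).** *For every continuously differentiable $F$ there are random points $\xi_j$ with $|\xi_j-X|\le|u_j|$ such that*
$$\langle XF(X)\rangle\le\sum_{j\in W}u_j^2\big\langle q_j(1-q_j)F'(\xi_j)\big\rangle+(e^\varepsilon-1)\,T\,\langle|F(X)|\rangle .$$
*Moreover, $e^{-\varepsilon}v_j\le q_j(1-q_j)\le e^\varepsilon v_j$.*

*Proof.* We have $q_j=\pi(u_j+\delta_j)$ with $|\delta_j|\le\varepsilon$. So (1) gives the last claim, as well as $|q_j-p_j|\le(e^\varepsilon-1)v_j$. Write
$$X=\sum_j u_j(x_j-q_j)+\sum_j u_j(q_j-p_j).$$
The second sum is at most $(e^\varepsilon-1)T$ in absolute value. For the first, conditioning on $x_{-j}$ gives
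$$\langle(x_j-q_j)F(X)\rangle=\big\langle q_j(1-q_j)\big(F(X|_{x_j=1})-F(X|_{x_j=0})\big)\big\rangle .$$
The two arguments of $F$ differ by $u_j$, and one of them is $X$. The mean value theorem completes the proof. □

Taking $F(z)=z$ gives $\langle X^2\rangle\le e^\varepsilon s^2+(e^\varepsilon-1)T\langle X^2\rangle^{1/2}$, and so
$$\operatorname{MAD}(X)\le\langle X^2\rangle^{1/2}\le e^{\varepsilon/2}s+(e^\varepsilon-1)T.\tag{5}$$
This yields our first estimates. Proofs omitted from this section are in Appendix A.

**Lemma 3.** *We have $|R|\le2.6\,\varepsilon+\varepsilon\sqrt m+\varepsilon^2m/2$. If $\varepsilon^2m\le\Lambda$, then also $R=\operatorname{Cov}(h,X)+O_\Lambda(\varepsilon)$.*

Combining Lemmas 1 and 3, using $(e^\varepsilon-1)/4\le0.3\,\varepsilon$, and restoring $\beta$ gives an explicit guarantee. It allows the agents to have different self-beliefs.

**Proposition 1.** *In an $\varepsilon$-additive game with $\varepsilon\le\beta/10$, an agent $i$ facing $m$ waiting agents strictly prefers to wait if*
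$$\Delta(B_i)>3\varepsilon+\varepsilon\sqrt m+\frac{\varepsilon^2m}{2\beta}.$$

To obtain the exact constant, we need a better test function in Lemma 2.

**Lemma 4.** *The function $1/\psi$ is convex on $\mathbb R$. Furthermore, for all $t\ge0$ and $c\in\mathbb R$ there is a continuously differentiable $F$ with*
$$zF(z)-F'(z)-t|F(z)|=\frac{(z-c)_+}{\psi(t-c)}+\frac{(c-z)_+}{\psi(t+c)}-1\qquad(z\in\mathbb R).$$
*The functions $F$ and $F'$, and the Lipschitz constant of $F'$, are bounded uniformly for $(t,c)$ in any bounded set.*

**Lemma 5 (Sharp Spillover Bound).** *If $\varepsilon^2m\le\Lambda$, then $|R|\le\Psi(\varepsilon\sqrt m)+O_\Lambda(\sqrt\varepsilon)$.*

*Proof.* Implied constants depend only on $\Lambda$. By Lemma 3, $|R|\le\varepsilon\operatorname{MAD}(X)+O(\varepsilon)$. If $s=0$ then $X=0$, so assume $s>0$ and put $t=\varepsilon T/s$.

Cauchy–Schwarz gives $T\le s\sqrt m/2$, so $t=O(1)$, and (5) gives $\langle X^2\rangle=O(s^2)$. If $s\le\varepsilon^{-1/2}$, then $\varepsilon\operatorname{MAD}(X)=O(\sqrt\varepsilon)$ and we are done. Assume therefore that $s>\varepsilon^{-1/2}$.

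*Step 1: the worst interaction.* Let $Z=X/s$ and $c=\langle Z\rangle=O(1)$, and take $F$ from Lemma 4. Apply Lemma 2 to $F(\cdot/s)$ and divide by $s$. Since $F'(\xi_j/s)=F'(Z)+O(|u_j|/s)$, we obtain
$$\big\langle ZF(Z)-F'(Z)-t|F(Z)|\big\rangle\le O\Big(\varepsilon+s^{-3}\sum_j|u_j|^3v_j\Big)=O\Big(\varepsilon+\frac1{\varepsilon s^2}\Big).$$
The last step uses $\sum_j|u_j|^3v_j\le s\,(\sum_ju_j^4v_j)^{1/2}=O(s\sqrt m)=O(s/\varepsilon)$.

Both $\langle(Z-c)_+\rangle$ and $\langle(c-Z)_+\rangle$ equal $\operatorname{MAD}(Z)/2$. By Lemma 4, the left side above is therefore
$$\frac{\operatorname{MAD}(Z)}2\left(\frac1{\psi(t-c)}+\frac1{\psi(t+c)}\right)-1\ \ge\ \frac{\operatorname{MAD}(Z)}{\psi(t)}-1 .$$
Multiplying by $\varepsilon s\,\psi(t)$ and using $\varepsilon^{-1/2}<s=O(1/\varepsilon)$ gives
$$\varepsilon\operatorname{MAD}(X)\le\varepsilon s\,\psi(t)+O(\varepsilon^2s+1/s)=\varepsilon s\,\psi(t)+O(\sqrt\varepsilon).$$

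*Step 2: the worst utilities.* Put $a=s^2/T$, so that $\varepsilon s=at$. The number $a$ is the mean of the nonzero $|u_j|$ under the weights $|u_j|v_j/T$. The function
$$\frac1{z\pi'(z)}=\frac{2+2\cosh z}{z}$$
is convex on $(0,\infty)$, being $4/z$ plus a power series with nonnegative coefficients. Jensen's inequality gives $1/(a\pi'(a))\le m/T$. Hence
$$t^2=\frac{\varepsilon^2T}{a}\le\varepsilon^2m\,\pi'(a)=\left(\frac{\varepsilon\sqrt m}{2\cosh(a/2)}\right)^2 .$$
Since $t\psi(t)$ increases on $[0,\infty)$, we conclude that $\varepsilon s\,\psi(t)=a\,t\,\psi(t)\le\Psi(\varepsilon\sqrt m)$. □

*Proof of Theorem 1(1).* Let $\lambda_*=\Psi^{-1}(\kappa)$, and fix $r$ with $\Psi(\sqrt{1-\eta}\,\lambda_*)<r<\kappa$. If $m\le(1-\eta)N$ and $\varepsilon$ is small, Lemma 5 gives $|R|\le r$ for every $u$. By (3),
$$\Delta_{\rm off}\ge\mathbb E_B[\pi]\,(\kappa_{\rm off}-r)-O(\varepsilon),\qquad \Delta_{\rm act}\ge\mathbb E_B[1-\pi]\,(\kappa_{\rm act}-r)-O(\varepsilon).$$
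Both are positive for small $\varepsilon$. In particular, a pure equilibrium in which someone does not wait must have more than $(1-\eta)N$ waiting agents. □

### 5.2 Large Groups: When Composition Fails

We now show that the quorum game attains the bound of Lemma 5. Let $Z_{t,y}$ have density proportional to $\exp(-z^2/2+t|z-y|)$. Define $Q(t,y)$ to be the covariance of $Z_{t,y}$ and $\operatorname{sgn}(Z_{t,y}-y)$, and set $Q(t,\pm\infty)=0$.

**Lemma 6 (Quorum Spillover).** *The function $Q$ is continuous and nonnegative on $[0,\infty)\times[-\infty,\infty]$. It satisfies $Q(t,0)=\psi(t)$, and $Q(t,y)\ge t/5$ whenever $t\ge1$ and $|y|\le1/t$.*

*In the quorum game, suppose that $u_j>L$ for all $j\in A\cup W\cup\{i\}$. With sums taken over $W$, put*
$$V=\sum_jv_j,\qquad t=\varepsilon\sqrt V,\qquad a=\frac{\sum_ju_jv_j}V,\qquad y=\frac{k-|A|-\sum_jp_j}{\sqrt V}.$$
*Then, for each fixed $\Lambda$,*
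$$R=a\,t\,Q(t,y)+o(1)\qquad(\varepsilon\to0),$$
*uniformly over all instances with $\varepsilon^2m\le\Lambda$ and $t\ge1/\Lambda$.*

*Proof of Theorem 1(2).* Fix $\lambda\in(\lambda_*,\sqrt{1+\eta}\,\lambda_*)$, and let $a_*$ attain the maximum defining $\Psi(\lambda)$. Let $\theta=1$ if $\kappa=\kappa_{\rm act}$, and $\theta=-1$ otherwise. Put $R_L(z)=\theta\,\Psi(\lambda)\mathbf 1[z>L]$. As $L\to-\infty$,
$$\begin{aligned}\mathbb E_B[\pi(u)(u+R_L(u))]&\to\mathbb E_B[\pi]\,\big(\kappa_{\rm off}+\theta\Psi(\lambda)\big),\\ -\mathbb E_B[(1-\pi(u))(u+R_L(u))]&\to\mathbb E_B[1-\pi]\,\big(\kappa_{\rm act}-\theta\Psi(\lambda)\big).\end{aligned}\tag{6}$$
Because $\Psi(\lambda)>\kappa$, the first limit has sign $\theta$ and the second has sign $-\theta$. Fix a finite $L<-a_*$ for which the left sides already have these signs.

Take the quorum game with this $L$ and with $k=\lceil m\,\pi(\theta a_*)\rceil$, where $m=\lfloor\lambda^2/\varepsilon^2\rfloor\le(1+\eta)N<n$. Call $m$ of the agents *insiders* and the rest *outsiders*. Every agent has self-belief $B$, and the other beliefs are as follows.

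- An insider believes that every other action has utility $L-1$.
- An outsider believes that each insider's action has utility $\theta a_*$, and that each other outsider's action has utility $L-1$.

*Insiders.* Under an insider's belief, $\ell(S)\le1$ for all $S$, so utilities are exactly additive. Hence `wait` is strictly dominant for insiders.

*Outsiders.* Suppose that all insiders wait, and consider an outsider $i$. Under its belief, the other outsiders affect neither $g$ nor $h$. The coordinates of those that wait are independent of the rest and have the same law under $\nu$ and $\nu^+$. So we may delete the other outsiders when computing $R$, whatever they choose.

If $u_i\le L$, then $h=0$ and $R=0$. If $u_i>L$, Lemma 6 applies with $a=\theta a_*$, $y\to0$ and $t\to\lambda/(2\cosh(a_*/2))$. Hence $R\to R_L(u_i)$ uniformly. By (3) and (6), for small $\varepsilon$, $\Delta_{\rm off}$ has sign $\theta$ and $\Delta_{\rm act}$ has sign $-\theta$. The outsider's unique best response is therefore `act` if $\theta=1$ and `off` if $\theta=-1$. None of these estimates depends on $n$.

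Two rounds of eliminating strictly dominated strategies thus leave a single profile, which is the unique Nash equilibrium.

Finally, replace each point-mass belief by an independent Gaussian with the same mean and small variance. For a given profile, the payoff is continuous in $u_j$ away from $L$ and is bounded in absolute value by $\sum_j|u_j|+n\varepsilon$. Expected payoffs therefore converge as the variances tend to zero, and the finitely many strict inequalities above persist. □

### 5.3 Shared Beliefs: Failure Without Disagreement

The construction above, like the advertising example in [1], uses agents who disagree about each other's actions. Disagreement is not needed to obtain the order $1/\varepsilon^2$. In the next result all agents have the same belief, and the interaction term depends only on the number of executed actions.

**Theorem 2 (Shared Beliefs).** *Fix $\beta$ and a strictly corrigible $B$ with $\mathbb E_B[u\,\pi'(u)]>0$, such as $\mathcal N(\mu,\sigma^2)$ with $0<\mu<\sigma^2/(2\beta)$. Let every agent believe that $u_1,\dots,u_n$ are independent with law $B$. There are $K,\varepsilon_0>0$ such that, for all $0<\varepsilon<\varepsilon_0$ and all $n>K/\varepsilon^2$, some quorum game with $L=-\infty$ has the following properties.*

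1. *It has a pure Nash equilibrium in which at most $K/\varepsilon^2$ agents wait, while all the others act and strictly prefer to do so.*
2. *If $n=\lfloor K/\varepsilon^2\rfloor+1$, the profile in which everyone waits is not an equilibrium.*

*Proof.* The Gaussian beliefs in the statement qualify because $z\pi'(z)$ is odd and positive for $z>0$, and their density at $z>0$ exceeds that at $-z$.

With expectations under $B$, let
$$\bar p=\mathbb E[\pi(u)],\qquad\bar v=\mathbb E[\pi'(u)],\qquad\bar a=\mathbb E[u\pi'(u)]/\bar v,\qquad\omega^2=\operatorname{Var}(\pi(u))/\bar v .$$
We have $\bar a>0$ by assumption, and $\omega>0$ because a point mass is never strictly corrigible. Let $\zeta$ be standard normal and put $t_0=\sqrt{K\bar v}$. For $t_0\ge1$, Lemma 6 gives
$$\bar a\,t_0\,\mathbb E[Q(t_0,\omega\zeta)]\ge\frac{\bar a\,t_0^2}5\Pr\big[|\omega\zeta|\le1/t_0\big].\tag{7}$$
The right side tends to infinity with $K$. Fix $K$ so that it exceeds $\kappa_{\rm act}$ and $t_0\ge1$.

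Set $m_0=\lfloor K/\varepsilon^2\rfloor$, $m_1=\lceil m_0/2\rceil$ and $k=n-1-m_0+\lceil m_0\bar p\rceil$. For $m_1\le m\le m_0$, consider an agent facing $m$ waiting agents and $n-1-m$ acting agents. Its spillover $R_m$ is bounded by Lemma 3 and is independent of $u_i$. So (3) becomes
$$\Delta_{\rm off}(m)=\bar p\,(\kappa_{\rm off}+\mathbb ER_m)+O(\varepsilon),\qquad\Delta_{\rm act}(m)=(1-\bar p)(\kappa_{\rm act}-\mathbb ER_m)+O(\varepsilon).$$

We evaluate $\mathbb ER_m$ using Lemma 6. By the law of large numbers, $V/m\to\bar v$ and $a\to\bar a$ in probability, uniformly in $n$ and in this range of $m$. Also,
$$y=\frac{-(m_0-m)(1-\bar p)-\sum_{j\in W}(p_j-\bar p)+O(1)}{\sqrt V}.$$
Since $R_m$ is bounded, we draw three conclusions for small $\varepsilon$.

- Throughout the range, $Q\ge0$ gives $\mathbb ER_m\ge-o(1)$. Hence $\Delta_{\rm off}(m)>0$.
- At $m=m_1$, we have $y\to-\infty$ in probability, so $\mathbb ER_m\to0$. Hence $\Delta_{\rm act}(m_1)>0$.
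- At $m=m_0$, the central limit theorem gives $y\Rightarrow\omega\zeta$, so $\mathbb ER_m$ tends to the left side of (7). Hence $\Delta_{\rm act}(m_0)<0$.

The last conclusion proves claim 2. For claim 1, let $m$ be the least integer in $(m_1,m_0]$ with $\Delta_{\rm act}(m)<0$, and let $m$ agents wait while the rest act. An acting agent faces $m$ waiting agents, so it strictly prefers `act` to `wait` and `wait` to `off`. A waiting agent faces $m-1$ waiting agents, and $\Delta_{\rm act}(m-1)\ge0$ and $\Delta_{\rm off}(m-1)>0$. The profile is therefore an equilibrium. □

For small $\varepsilon$, Theorem 1(1) shows that every agent in these games strictly prefers to wait against all $2^{n-1}$ profiles in which the others only act or switch off. Checking the marginal contribution principle of [1] for every coalition would therefore not detect the failure.

### 5.4 Bounded-Order Interactions: When Size Does Not Matter

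We say that interactions have *order at most $d$* if, for each $u$, the map $S\mapsto g_S(u)$ is a polynomial of degree at most $d$ in the indicator vector of $S$. Pairwise interactions have order at most $2$.

**Theorem 3 (Unlimited Span).** *Consider an $\varepsilon$-additive game with any number of agents and interactions of order at most $d$, where $d\ge2$ and $d^2\varepsilon\le\beta/2$. Then `wait` is strictly dominant for every agent $i$ with $\Delta(B_i)>4d^2\varepsilon$.*

*Proof.* By Lemma 1, it suffices to show that $|R|\le3d^2\varepsilon$. This is clear if $W$ is empty. Otherwise, let $\hat g(z)=g_{A\cup z}(u)$ on $\{0,1\}^{W\cup\{i\}}$. For a function on this cube, let $D_j$ denote its value at $z_j=1$ minus its value at $z_j=0$.

The multilinear polynomial $D_l\hat g$ has degree at most $d-1$. It is bounded by $\varepsilon$ at the vertices, and hence on the solid cube. Fix a vertex $z$, and let $z'$ be obtained by flipping all coordinates whose individual flip increases $D_l\hat g$. Along the segment from $z$ to $z'$, the initial derivative of $D_l\hat g$ is the sum of those increases.

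Markov's inequality states that a polynomial of degree at most $d-1$ that is bounded by $\varepsilon$ on $[0,1]$ has derivative at most $2(d-1)^2\varepsilon$ in absolute value there. Treating the decreases in the same way, we obtain
$$\sum_j|D_jD_l\hat g(z)|\le J:=4(d-1)^2\varepsilon\le2.\tag{8}$$

Now consider the following chain on pairs $(x,x')$. Choose $j\in W$ uniformly, and resample $x_j$ and $x'_j$ from their conditional laws under $\nu$ and $\nu^+$, using one shared uniform random variable. Any stationary law of this chain is a coupling of $\nu$ and $\nu^+$. Under such a law,
$$\delta_j:=\Pr[x_j\ne x_j']=\mathbb E\big|\pi(u_j+D_j\hat g(x,0))-\pi(u_j+D_j\hat g(x',1))\big|.$$
Let $\Theta=\sum_{j\in W}\mathbb E|D_j\hat g(x,0)-D_j\hat g(x',1)|$. Then $\sum_j\delta_j\le\Theta/4$, and by (1), $\sum_j|u_j|\delta_j\le e^\varepsilon\Theta/4$.

Passing from $(x,0)$ to $(x',1)$ one coordinate at a time, (8) gives $\Theta\le J(1+\Theta/4)$. Hence $\Theta\le2J\le4$. Finally, by (2),
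$$|R|\le\sum_j|u_j|\delta_j+\varepsilon\Big(1+\sum_j\delta_j\Big)\le2e^\varepsilon(d-1)^2\varepsilon+2\varepsilon\le3d^2\varepsilon.\qquad\square$$

## 6 DISCUSSION

**The Width of the Knife-Edge.** Additive composition is described in [1] as a knife-edge result. For a fixed strictly corrigible self-belief, Theorem 1 shows that the edge has width asymptotic to $\beta\,\Psi^{-1}(\kappa/\beta)/\sqrt n$. Approximate additivity is thus a sound design goal, but the permitted error halves each time the group quadruples. Theorem 3 shows that this dependence on $n$ requires interactions of growing order, such as shared thresholds.

**Scope.** Theorem 1 and Corollary 1 let $\varepsilon\to0$ with $B$ and $\beta$ fixed. They do not describe overseers with $\beta\ll\varepsilon$. The constant is a worst case over beliefs about other agents. Under shared beliefs, Theorem 2 matches its order but not its value, and exhibits one bad equilibrium without claiming uniqueness.

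**Intermediate Orders.** For interactions of order at most $d$, an error $\varepsilon$ that is a small multiple of $d^{-2}$ is safe for all $n$. Theorem 1(2) with $n=d$ shows that a large multiple of $d^{-1/2}$ is not. We have not determined the correct exponent.

## A OMITTED PROOFS

We use the bounded differences inequality [11] in the following form. If $H$ is a function of $m$ independent variables, and changing any one of them changes $H$ by at most $b$, then
$$\mathbb E\,e^{\tau(H-\mathbb EH)}\le e^{\tau^2b^2m/8}\qquad(\tau\in\mathbb R).\tag{9}$$

### A.1 Proof of Lemma 3

Since $\nu^+=e^h\nu/\langle e^h\rangle$, equation (2) can be written as
$$R=\mathbb E_{\nu^+}[h]+\frac{\operatorname{Cov}(e^h,\,X+g)}{\langle e^h\rangle}.\tag{10}$$
We have $|e^h-\cosh\varepsilon|\le\sinh\varepsilon$ and $\langle e^h\rangle\ge e^{-\varepsilon}$. For $\varepsilon\le1/10$ and any $Y$, it follows that
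$$\frac{|\operatorname{Cov}(e^h,Y)|}{\langle e^h\rangle}\le e^\varepsilon\sinh\varepsilon\cdot\operatorname{MAD}(Y)\le1.11\,\varepsilon\operatorname{MAD}(Y).\tag{11}$$

Let $\tilde g=g-\mathbb E_Pg$. Then $\mathbb E_Pe^{\tilde g}\ge1$, so (9) gives
$$\langle e^{|\tilde g|}\rangle\le\mathbb E_P\big[e^{\tilde g}(e^{\tilde g}+e^{-\tilde g})\big]\le e^{\varepsilon^2m/2}+1 .$$
By Jensen's inequality, $\operatorname{MAD}(g)\le2\langle|\tilde g|\rangle\le2\log2+\varepsilon^2m$. By (5), $\operatorname{MAD}(X)\le0.75\sqrt m+0.27\,\varepsilon m$. Substituting into (10) and (11),
$$|R|\le\varepsilon+1.11\,\varepsilon\,\big(1.39+0.75\sqrt m+0.37\,\varepsilon m\big)\le2.6\,\varepsilon+\varepsilon\sqrt m+\varepsilon^2m/2 .$$

If $\varepsilon^2m\le\Lambda$, then $\operatorname{MAD}(g)=O_\Lambda(1)$ and $\operatorname{MAD}(X)=O_\Lambda(1/\varepsilon)$. The terms $\mathbb E_{\nu^+}[h]$ and $\operatorname{Cov}(e^h,g)/\langle e^h\rangle$ in (10) are then $O_\Lambda(\varepsilon)$. Since $e^h/\langle e^h\rangle=1+h-\langle h\rangle+O(\varepsilon^2)$ pointwise, the remaining term is $\operatorname{Cov}(h,X)+O_\Lambda(\varepsilon)$. □

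### A.2 Proof of Lemma 4

Let $I_k(\tau)=\int_0^\infty w^ke^{\tau w-w^2/2}\,dw$. Each $I_k$ is positive and increasing, and $I_k'=I_{k+1}$. Integration by parts gives
$$I_1(\tau)=1+\tau I_0(\tau),\qquad I_2(\tau)=I_0(\tau)+\tau I_1(\tau).$$
Since $I_0=\Phi/\varphi$, we have $\psi=I_1/I_0$.

**Part 1: Convexity.** The second identity gives $1/\psi(\tau)=(\log I_1)'(\tau)-\tau$. Hence $(1/\psi)''=(\log I_1)'''$. This is the third central moment of the density $\rho(w)\propto we^{\tau w-w^2/2}\,\mathbf 1[w>0]$.

Let $\mu$ be the mean of $\rho$, and put $\chi(r)=\rho(\mu+r)-\rho(\mu-r)$. On $[0,\mu)$, the function
$$\log\frac{\rho(\mu+r)}{\rho(\mu-r)}=\log\frac{\mu+r}{\mu-r}+2(\tau-\mu)r$$
is convex, vanishes at $0$, and tends to infinity as $r\to\mu$. Also, $\chi(r)>0$ for $r\ge\mu$. So there is $r_0\ge0$ with $\chi\le0$ on $[0,r_0]$ and $\chi\ge0$ on $[r_0,\infty)$. Since $\int_0^\infty r\chi(r)\,dr=0$, the third central moment is
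$$\int_0^\infty r^3\chi(r)\,dr=\int_0^\infty r(r^2-r_0^2)\chi(r)\,dr\ge0 .$$

**Part 2: The test function.** For $w\ge0$, let
$$G_\tau(w)=\frac{I_0(\tau)-I_0(\tau-w)}{I_1(\tau)}.$$
Then $G_\tau(0)=0$ and $G_\tau'(0)=1$. Moreover, $0\le G_\tau\le1/\psi(\tau)$, $0<G_\tau'\le1$ and $|G_\tau''|\le I_2(\tau)/I_1(\tau)$. The first identity above, applied at $\tau-w$ and at $\tau$, gives
$$(w-\tau)G_\tau(w)-G_\tau'(w)=\frac{(w-\tau)I_0(\tau)-1}{I_1(\tau)}=\frac w{\psi(\tau)}-1 .\tag{12}$$

Define $F(z)=G_{t-c}(z-c)$ for $z\ge c$, and $F(z)=-G_{t+c}(c-z)$ for $z\le c$. The values and first derivatives agree at $c$, so $F$ has the stated regularity and bounds.

For $z\ge c$, the expression $zF-F'-t|F|$ is the left side of (12) with $w=z-c$ and $\tau=t-c$. For $z\le c$, it is the left side of (12) with $w=c-z$ and $\tau=t+c$. □

### A.3 Proof of Lemma 6

**Part 1: Properties of $Q$.** The density of $Z_{t,y}$ is proportional to $\varphi(z)\,w_{t,y}(z)$, where
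$$w_{t,y}(z)=e^{t|z-y|-t|y|}\le e^{t|z|}.$$
As $y\to\pm\infty$, we have $w_{t,y}(z)\to e^{\mp tz}$ and $\operatorname{sgn}(z-y)\to\mp1$. Continuity of $Q$ follows by dominated convergence.

For finite $y$, let $q=\Pr[Z_{t,y}>y]$ and let $\rho$ be the value of the density at $y$. The logarithmic derivative of the density is $t-z$ to the right of $y$ and $-t-z$ to the left. Integrating on each side gives
$$\mathbb E[Z_{t,y};\,Z_{t,y}>y]=\rho+tq,\qquad\mathbb E[Z_{t,y};\,Z_{t,y}<y]=-\rho-t(1-q).$$
Therefore
$$Q(t,y)=2\rho+4t\,q(1-q)\ge0 .$$
At $y=0$ we have $q=\frac12$ and $2\rho=\varphi(t)/\Phi(t)$, so $Q(t,0)=\psi(t)$. In general,
$$\frac q{1-q}=e^{-2ty}\,\frac{\Phi(t-y)}{\Phi(t+y)} .$$
If $t\ge1$ and $|y|\le1/t$, this ratio lies in $[1/(2e^2),\,2e^2]$, and so $4q(1-q)\ge1/5$.

**Part 2: The limit of $R$.** Put
$$Z=\frac1{\sqrt V}\sum_j(x_j-p_j),\qquad Y=\frac1{\sqrt V}\sum_j(u_j-a)(x_j-p_j),$$
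so that $\varepsilon X=t\,(aZ+Y)$. By Lemma 3,
$$R=t\operatorname{Cov}(h/\varepsilon,\ aZ+Y)+O_\Lambda(\varepsilon).\tag{13}$$

The hypotheses give $V\to\infty$ and $m/V=O_\Lambda(1)$. Hence $t$, $a$ and $\operatorname{Var}_P(Y)$ are bounded. By compactness and the continuity of $Q$, it suffices to prove the claim along sequences with $\varepsilon\to0$ on which these three quantities converge and $y$ converges in $[-\infty,\infty]$.

Under $P$, the variable $Z$ has variance $1$ and is uncorrelated with $Y$, by the choice of $a$. The third absolute moments of the summands total $O(m/V^{3/2})\to0$. By Lyapunov's central limit theorem, $(Z,Y)$ converges in law under $P$ to a pair of independent centred Gaussians, the second possibly degenerate.

We have $\ell(A\cup x)-k=\sqrt V\,(Z-y)$. So $\nu$ is proportional to $w_{t,y}(Z)\,P$, up to a factor $e^{O(\varepsilon)}$ at $x=0$. Similarly, $h/\varepsilon=\operatorname{sgn}(Z-y)$ except possibly at $x=0$, with the convention $\operatorname{sgn}0=1$. This exceptional point has $P$-probability at most $e^{-V}\to0$.

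By (9), the bound $e^{t|Z|}$ on the weight is bounded in $L^b(P)$ for every fixed $b<\infty$. Also, $aZ+Y$ is bounded in $L^2(P)$. Their product is therefore uniformly integrable, and we may pass to the limit in each expectation that makes up (13). The discontinuity of the sign function has probability zero in the limit.

The weight depends only on $Z$, so the limit of $Y$ remains independent of the limit of $Z$ and contributes nothing to the covariance. If $y$ has a finite limit, the covariance in (13) is therefore $a\,Q(t,y)+o(1)$. If $y\to\pm\infty$, the sign is asymptotically constant and the covariance tends to $0$, as does $a\,Q(t,y)$. □
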